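# The Area Law of Momentum Gradient Descent with Unknown Strong Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A momentum method that knows the condition number $\kappa$ reaches accuracy $\varepsilon$ in $O(\sqrt\kappa\log(1/\varepsilon))$ steps. We determine what a fixed schedule can achieve when $\kappa$ is unknown. After $N$ steps, the area under the curve $\sqrt\kappa\mapsto\log(1/\varepsilon)$ is at most $\pi N$. Conversely, a restarted momentum schedule shows that any family of guarantees obeying this bound is attained, up to an absolute constant, on all smooth strongly convex functions. In particular, the optimal overhead for $\kappa\le K$ and $\varepsilon\ge e^{-E}$ is $\Theta(1+\min\{\log K,\log E\})$. The best earlier bound was the sum of these logarithms. At high accuracy, the optimal number of steps per unit of $\sqrt\kappa\log(1/\varepsilon)$ is asymptotic to $(\log K)/(2\pi)$ on quadratics. On general functions it is strictly larger, with leading constant between $0.225$ and $0.288$.

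## 1 Introduction

An optimization method is *oblivious* if its step sizes, momentum parameters, restarts and averaging weights are chosen before the objective is seen. Such schedules include the classical accelerated methods [Polyak, 1964; Nesterov, 1983]. They are also the natural choice when progress is expensive to monitor, as in decentralized learning. With the right parameters they attain the optimal complexity $\Theta(\sqrt\kappa\log(1/\varepsilon))$ [Nemirovski and Yudin, 1983]. But those parameters depend on the strong convexity constant, which is rarely known.

In this paper we ask how much an oblivious method must pay for not knowing it. Methods that inspect their gradients pay only a constant factor as $\varepsilon\to0$ [Nesterov, 2013; Lan et al., 2023]. For fixed schedules, the known results leave a gap. Arjevani and Shamir [2016] ruled out a linear rate with sublinear dependence on $\kappa$. Their statement concerns a rate with no constant prefactor, valid for all $\kappa$ and $\varepsilon$. When $\varepsilon$ is bounded away from one, restarts do much better. The grid search of Roulet and d'Aspremont [2020] loses a squared logarithm. Fercoq and Qu [2020] reduced the overhead to $O(\log\kappa+\log\log(1/\varepsilon))$ with a restart sequence resembling that of Luby et al. [1993]. To our knowledge, neither the optimal overhead nor the set of attainable guarantees has been determined.

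One of our lemmas resembles the comparison of optimization paths with ridge [Ali et al., 2019]. Wang et al. [2022] study a momentum flow in which each eigendirection has its own damping. Their experiments use nearly critical damping in every direction, so all curvatures are accelerated at once, which motivates our question. They bound the residual at time $t$ by a constant times the ridge residual at $\lambda=2/t^2$. We prove a version of this comparison for nonquadratic functions with constant one. It can then be composed across many values of $\lambda$, and such compositions turn out to be optimal up to a constant. Our contributions are the following.

- We prove an area law for all oblivious methods, including randomized ones (Theorem 1).
- We show that it characterizes all attainable complexity guarantees up to an absolute constant (Theorem 2).
- We derive the optimal overhead on bounded ranges of $(\kappa,\varepsilon)$, and an exact integral test on unbounded ranges (Corollaries 1 and 2).
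- We prove that nonquadratic functions lower the constant in the area law from $\pi$ to at most $\pi/\sqrt2$ at large condition numbers (Theorem 3).
- We find the exact leading constant of the overhead on quadratics, and locate it within a factor $1.28$ in general (Theorem 4).

## 2 Oblivious Momentum Methods and Ridge

### 2.1 Oblivious Methods

We scale the smoothness constant to one. Let $\mathcal F_\kappa$ be the class of $1$-smooth, $(1/\kappa)$-strongly convex functions on Euclidean spaces of any dimension. Let $\mathcal Q_\kappa$ be its subclass of quadratics, and write $x^*$ for the minimizer. An oblivious method has queries and outputs

$$x_k=x_0-\sum_{i<k}h_{ki}\nabla f(x_i),\qquad \hat x_N=x_0-\sum_{i<N}\hat h_{Ni}\nabla f(x_i).$$

The real coefficients are fixed in advance, or drawn at random independently of $f$. There is no restriction on memory.

### 2.2 Basic Comparison Between Momentum and Ridge

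Put $a_k=k/2$ and $A_k=a_1+\dots+a_k=k(k+1)/4$. A *block of length $T$* runs Nesterov's method from $w_0=z_0$:

$$y_k=\frac{A_{k-1}w_{k-1}+a_kz_{k-1}}{A_k},\quad z_k=z_{k-1}-a_k\nabla f(y_k),\quad w_k=\frac{A_{k-1}w_{k-1}+a_kz_k}{A_k}.$$

It returns $w_T$.

**Lemma 1.** *Let $f\in\mathcal F_{1/\mu}$, $t=\sqrt{A_T}$ and $\lambda=2/t^2$. Then*

$$\|w_T-x^*\|^2\le\frac{\lambda}{\lambda+\mu}\|w_0-x^*\|^2\le\frac{\|w_0-x^*\|^2}{1+\mu T^2/8}.$$

*Proof.* Take $x^*=0$, $f(0)=0$ and $\|w_0\|=1$. Write $g=\nabla f(y_k)$. Since $w_k-y_k=-a_k^2g/A_k$ and $a_k^2\le A_k$, smoothness and convexity give

$$A_kf(w_k)\le A_kf(y_k)-\tfrac12a_k^2\|g\|^2\le A_{k-1}f(w_{k-1})+a_k\langle g,z_{k-1}\rangle-\tfrac12a_k^2\|g\|^2 .$$

Hence $2A_kf(w_k)+\|z_k\|^2$ is nonincreasing. With $m_k=\mu A_k\|w_k\|^2$, strong convexity yields $\|z_k\|^2\le1-m_k$. Convexity of the squared norm now gives $m_k\le m_{k-1}+\mu a_k(1-m_k)$, that is,

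$$1-m_k\ge\frac{1-m_{k-1}}{1+\mu a_k}.$$

For $A,a\ge0$ we have

$$(2-A)(2+A+a)-(2-A-a)(2+A)(1+a)=aA^2+a^2(2+A)\ge0.$$

Using this with $A=\mu A_{k-1}$ and $a=\mu a_k$, induction gives $1-m_k\ge(2-\mu A_k)/(2+\mu A_k)$. Thus $\|w_T\|^2\le2/(2+\mu A_T)$. ∎

**Remark 1.** The calibration $\lambda=2/t^2$ is that of Wang et al. [2022], whose bound for the quadratic residual has the factor $1.24$. Lemma 1 bounds the squared distance by one power of the ridge factor, but with no extra constant. So a block that is too short for the actual $\mu$ does no harm, however often it is run.

### 2.3 Underlying Polynomial Problem

On $f(x)=sx^2/2$, the output is $\hat x_N=P(s)x_0$. The *residual polynomial* $P$ has degree at most $N$ and satisfies $P(0)=1$.

**Lemma 2.** *Let $K>1$, and let $u$ have density $1/\big(\pi\sqrt{(u-1)(K-u)}\big)$ on $[1,K]$. Every such polynomial satisfies*

$$\mathbb E_u\log|P(1/u)|\ge-\frac{2N}{\sqrt{K-1}}.$$

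*Proof.* Write $w\in\mathbb C$ as $\frac{K+1}2+\frac{K-1}4(\zeta+\zeta^{-1})$ with $|\zeta|\ge1$. Jensen's formula gives $\mathbb E\log|u-w|=\log\big((K-1)|\zeta|/4\big)$. For $w=0$ we have $|\zeta|=(\sqrt K+1)/(\sqrt K-1)$. Hence, for every $w$,

$$\mathbb E\log|1-w/u|\ge-\log\frac{\sqrt K+1}{\sqrt K-1}=-2\operatorname{arsinh}\frac1{\sqrt{K-1}}\ge-\frac2{\sqrt{K-1}}.$$

Finally, $P(1/u)$ is a product of at most $N$ factors $1-w/u$. ∎

## 3 Measures of Complexity

### 3.1 Accuracy Profile

We use the coordinates $v=\sqrt\kappa$ and $\ell=\log(1/\varepsilon)$. The error and the *accuracy profile* of a method are

$$\varepsilon_N(\kappa)=\sup_{f\in\mathcal F_\kappa,\ x_0\ne x^*}\frac{(\mathbb E\|\hat x_N-x^*\|^2)^{1/2}}{\|x_0-x^*\|},\qquad R_N(v)=\max\{0,-\log\varepsilon_N(v^2)\}.$$

The profile is nonincreasing in $v\ge1$. A superscript $q$ means that the supremum is restricted to $\mathcal Q_\kappa$, so $R_N\le R_N^q$.

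The classical lower bound limits each rectangle $vR_N(v)$ under the profile. For oblivious methods, the whole area is limited.

**Theorem 1.** *Every oblivious method satisfies $\displaystyle\int_1^\infty R^q_N(v)\,dv\le\pi N$ for all $N$.*

*Proof.* Take any $K>1$ with $\varepsilon_N^q(K)<1$. If there is none, the integral is zero. For $1\le u\le K$, Jensen's inequality over the randomness of the method gives $\mathbb E\log|P(1/u)|\le-R_N^q(\sqrt u)$.

Average this against the law in Lemma 2. Fubini's theorem applies because $\log_+|P|\le|P|$. In the variable $v=\sqrt u$, the density is

$$\frac{2v}{\pi\sqrt{(v^2-1)(K-v^2)}}\ge\frac2{\pi\sqrt{K-1}}.$$

Therefore $\int_1^{\sqrt K}R_N^q\le\pi N$. Take the supremum over such $K$. ∎

**Remark 2.** The logarithmic integral is a classical tool. It appears in Bode's sensitivity integral [Bode, 1945] and in the characterization of fast decreasing polynomials by Ivanov and Totik [1990]. Theorem 1 adapts it to optimization with an explicit constant.

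**Remark 3.** With critical damping $2\sqrt s$ in every direction, the flow of Wang et al. [2022] has residual $(1+t\sqrt s)e^{-t\sqrt s}$. Its profile is $t/v-\log(1+t/v)$, with area $(1+t)\log(1+t)-t$. Matching that flow at time $t$ by a fixed schedule therefore takes $\Omega(t\log t)$ gradients.

### 3.2 Budgets

The complexity $N(v,\ell)$ of a method is the least $N$ such that $R_n(v)\ge\ell$ for all $n\ge N$. A *budget* is any function

$$B:[2,\infty)\times[1,\infty)\to(0,\infty].$$

It specifies how many steps we allow for each pair $(v,\ell)$, and the value $\infty$ means that nothing is required. Let $\mathcal A_B(n)$ be the area of the union of the rectangles $[0,v]\times[0,\ell]$ with $B(v,\ell)\le n$. Define

$$|B|=\sup_{n>0}\frac{\mathcal A_B(n)}{n}.$$

Let $W^*(B)$ be the infimum of those $W$ for which a single oblivious method has $N(v,\ell)\le W\,B(v,\ell)$ for all $(v,\ell)$.

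**Lemma 3.** *If $\mathcal A_B(n)<\infty$, there is a sequence of blocks of total length at most $22\mathcal A_B(n)$ with the following property. Whenever $B(v,\ell)\le n$, it contracts the distance to $x^*$ by $e^{-\ell}$ on $\mathcal F_{v^2}$.*

*Proof.* We run one block for each horizontal slice of the region. For integers $i\ge1$, let

$$v_i=\sup\{v:\ B(v,\ell)\le n\text{ for some }\ell\ge i\},\qquad\sup\emptyset=0.$$

Between heights $i-1$ and $i$ the region has width at least $v_i$, so $\sum_iv_i\le\mathcal A_B(n)$. For each $v_i\neq0$, run a block of length $\lceil21v_i\rceil\le22v_i$.

If $B(v,\ell)\le n$, at least $\lfloor\ell\rfloor\ge\ell/2$ of the $v_i$ are at least $v$. By Lemma 1, each corresponding block contracts by $(1+441/8)^{-1/2}<e^{-2}$. The other blocks do not increase the distance. ∎

## 4 Relative Complexity Bounds

### 4.1 Complexity Relative to a Budget

**Theorem 2.** *For every budget $B$,*

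$$\frac{|B|}{2\pi}\le W^*(B)\le88\,|B|.$$

*The lower bound holds for randomized methods and already on quadratics. The upper bound is attained by a deterministic restart schedule that stores a constant number of vectors.*

*Proof.* Suppose $N(v,\ell)\le W\,B(v,\ell)$ everywhere. Then the part of the region defining $\mathcal A_B(n)$ with $v\ge1$ lies under the profile $R_{\lfloor Wn\rfloor}$. Every nonempty horizontal section has length at least two, so this part contains at least half of the area. Theorem 1 gives $\mathcal A_B(n)/2\le\pi Wn$.

For the upper bound, let $0<|B|<\infty$. In epoch $m\in\mathbb Z$, run the blocks of Lemma 3 for $n=2^m$. Epochs with $2^m|B|<2$ are empty, so there is a first nonempty one. Always output the end of the last completed block, or $x_0$ if there is none.

Epoch $m$ is finished after at most $44|B|2^m$ steps. Given $(v,\ell)$, choose $m$ with $B(v,\ell)\le2^m<2B(v,\ell)$. Epoch $m$ contracts by $e^{-\ell}$, and no other block increases the distance. ∎

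### 4.2 Complexity Relative to Optimal Tuning

We now compare with the cost $v\ell$ of a method that knows $\kappa$.

**Corollary 1.** *Let $K\ge4$ and $E\ge1$. The least $W$ for which one oblivious method needs at most $W\sqrt\kappa\log(1/\varepsilon)$ steps, for all $\kappa\in[4,K]$ and $\varepsilon\in[e^{-E},e^{-1}]$, is*

$$\Theta\big(1+\min\{\log K,\log E\}\big).$$

*This includes the cases $K=\infty$ and $E=\infty$.*

*Proof.* Take $B=v\ell$ on the given range and $B=\infty$ elsewhere. For $n\ge2$,

$$\mathcal A_B(n)=\int_0^{\min\{\sqrt K,n\}}\min\{E,n/2,n/v\}\,dv\le n\Big(1+\log\min\{E,\sqrt K/2\}\Big).$$

Equality holds at $n=2E$. If $E=\infty$, it is approached as $n\to\infty$. Apply Theorem 2. ∎

**Corollary 2.** *Let $\varphi$ be positive and nondecreasing on $[1,\infty)$. The following statements are equivalent, where the bounds are required for all $v\ge2$ and $\ell\ge1$.*

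1. *$\int_1^\infty dx/(x\varphi(x))<\infty$.*
2. *Some oblivious method has $N(v,\ell)=O(v\ell\,\varphi(\ell))$.*
3. *Some oblivious method has $N(v,\ell)=O(v\ell\,\varphi(v))$.*
4. *Some oblivious method has $N(v,\ell)=O(v\ell\,\varphi(\min\{v,\ell\}))$.*

*Proof.* Integrating horizontal and vertical sections, respectively, gives

$$|v\ell\varphi(\ell)|=\frac1{\varphi(1)}+\int_1^\infty\frac{dx}{x\varphi(x)},\qquad|v\ell\varphi(v)|=\frac1{\varphi(2)}+\int_2^\infty\frac{dx}{x\varphi(x)}.$$

Theorem 2 shows that 1, 2 and 3 are equivalent. Statement 4 implies 2, and it follows from 1 because $|\min\{B,B'\}|\le|B|+|B'|$. ∎

**Remark 4.** Put $m=16+\min\{\sqrt\kappa,\log(1/\varepsilon)\}$. One schedule has overhead $O(\log m\,(\log\log m)^2)$ for all $\kappa$ and $\varepsilon$, and none has overhead $O(\log m\,\log\log m)$. At any fixed accuracy, the overhead of the first schedule is bounded independently of $\kappa$.

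## 5 Asymptotic Complexity Analysis

This section studies leading constants for deterministic methods.

### 5.1 The Area Law Beyond Quadratics

A residual polynomial that is bounded on $[\mu,1]$ can grow like $e^{2Na}$ at distance $a^2$ to the left of this interval. Stability on nonquadratic functions forces slower growth.

**Lemma 4.** *Suppose $\varepsilon_N(K)\le1$ for some $K>1$, and put $\mu=1/K$. Then for $0<a\le1$,*

$$\big|P\big(\mu-(1-\mu)a^2\big)\big|\le\exp\big(N(\sqrt2\,a+2a^2)\big).$$

*Proof.* We extract a dual certificate of stability and eliminate its variables one at a time. The details are in Supplement A. ∎

**Theorem 3.** *There is an absolute constant $C$ such that every deterministic oblivious method satisfies, for all $N$ and all $v_0\ge128$,*

$$\int_{v_0}^\infty R_N(v)\,dv\le\Big(\frac\pi{\sqrt2}+Cv_0^{-1/3}\Big)N.$$

*Proof.* It suffices to bound the integral up to $\sqrt K$ for any $K>v_0^2$ with $\varepsilon_N(K)<1$. Set

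$$\mu=1/K,\qquad\delta=(2/v_0)^{1/3}\le1/4,\qquad F(w)=P(\mu+(1-\mu)w^2).$$

For $x\in[-1,1]$ and $v(x)=(\mu+(1-\mu)x^2)^{-1/2}$, we have $\log|F(x)|\le-R_N(v(x))\le0$. Since $F$ has degree at most $2N$, the Bernstein–Walsh inequality [Ransford, 1995] gives

$$|F(w)|\le\big(|w|+\sqrt{1+|w|^2}\big)^{2N}\le e^{2N|w|}.$$

*Step 1.* Consider the subharmonic function $\log|F(w)|-(\sqrt2+2\delta)N\operatorname{Im}w$ on the quarter disc of radius $\delta$ in the first quadrant. It is nonpositive on the real side, and also on the imaginary side by Lemma 4. On the arc it is at most $2N\delta$.

With $z=w^2/\delta^2$, the harmonic measure of the arc is

$$\frac2\pi\arctan\frac{2\operatorname{Im}z}{1-|z|^2}.$$

For $|w|=\delta^2$ we have $\operatorname{Im}z\le2\operatorname{Im}w$ and $|z|=\delta^2$, so this measure is at most $3\operatorname{Im}w$. Since $F$ is real and even, we obtain

$$\log|F(w)|\le\tau N\operatorname{Im}w,\qquad\tau=\sqrt2+8\delta,$$

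on the whole upper semicircle of radius $\varrho=\delta^2$.

*Step 2.* Let $a=(K-1)^{-1/2}<\varrho$, so that $F(ia)=P(0)=1$. On the diameter of the upper half disc of radius $\varrho$, the Poisson kernel at $ia$ is

$$k(x)=\frac a\pi\Big(\frac1{x^2+a^2}-\frac{\varrho^2}{\varrho^4+a^2x^2}\Big)\ge0.$$

Subharmonicity of $\log|F|-\tau N\operatorname{Im}w$ gives

$$2\int_0^\varrho R_N(v(x))\,k(x)\,dx\le\tau Na.$$

Now $v(x)^{-2}=(1-\mu)(x^2+a^2)$. Where $v(x)\ge v_0$, we therefore have $x^2+a^2\le\delta^2\varrho^2$, and hence

$$k(x)\ge\frac{a(1-\delta^2)}{\pi(x^2+a^2)},\qquad|v'(x)|\le\frac{(1-\mu)^{-1/2}}{x^2+a^2}.$$

Changing variables gives

$$\int_{v_0}^{\sqrt K}R_N(v)\,dv\le\frac{\pi\tau N}{2(1-\delta^2)\sqrt{1-\mu}}.$$

Since $\mu\le\delta^6$, the right side is $(\pi/\sqrt2+O(\delta))N$. ∎

### 5.2 The Leading Constant

Define

$$\Pi(K)=\inf_{\text{methods}}\ \sup_{2\le v\le\sqrt K}\ \limsup_{\ell\to\infty}\frac{N(v,\ell)}{v\ell},$$

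where the infimum is over deterministic oblivious methods. Define $\Pi^q(K)$ in the same way for quadratics.

For the upper bounds we need the rates of two tuned methods when their tuning is wrong. Let

$$r_q(u)=2\Big(1-\sqrt{(1-u^2)_+}\Big),\qquad r_c(u)=\tfrac12\Big(3-\sqrt{9-8\min\{u^2,1\}}\Big).$$

Both functions are nondecreasing. For such a function put $I(r)=\int_0^\infty r(u)u^{-2}du$. Integrating the inverse functions gives

$$I(r_q)=\int_0^2\frac{2\,dr}{\sqrt{r(4-r)}}=\pi,\qquad I(r_c)=\int_0^1\frac{\sqrt2\,dr}{\sqrt{r(3-r)}}=\sqrt2\arccos\tfrac13.$$

**Lemma 5.** *For each $\theta\in(0,1/2]$ and $m\ge1$, there are $m$-step oblivious methods that contract the distance to $x^*$ by*

$$C(\theta,v)\exp\Big(-m\theta\,r\Big(\frac{1-\theta}{\theta v}\Big)\Big)\qquad\text{for all }v\ge1.$$

*One method does so on $\mathcal Q_{v^2}$ with $r=r_q$, and the other on $\mathcal F_{v^2}$ with $r=r_c$. The constant does not depend on $m$.*

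*Proof.* They are Chebyshev iteration and the triple momentum method, tuned to strong convexity $\theta^2$. The details are in Supplement B. ∎

**Theorem 4.** *As $K\to\infty$,*

$$\Pi^q(K)=(1+o(1))\frac{\log K}{2\pi},\qquad(1-o(1))\frac{\log K}{\sqrt2\,\pi}\le\Pi(K)\le(1+o(1))\frac{\log K}{2\sqrt2\arccos(1/3)}.$$

*Proof.* Suppose a method has $\limsup_\ell N(v,\ell)/(v\ell)<W$ for all $v\in[2,\sqrt K]$. Then $\liminf_NR_N(v)/N\ge1/(Wv)$. Fatou's lemma and Theorem 3 give

$$W^{-1}\log(\sqrt K/v_0)\le\pi/\sqrt2+Cv_0^{-1/3}.$$

Let $K\to\infty$ and then $v_0\to\infty$. On quadratics, Theorem 1 gives $W\ge\pi^{-1}\log(\sqrt K/2)$ in the same way.

For the upper bounds, let $r$ be $r_q$ or $r_c$. Fix $\eta\in(0,1/4]$ and set

$$J=\Big\lceil\frac{\log K}{2\eta}\Big\rceil,\qquad\theta_j=\eta e^{-j\eta},\qquad I_\eta=\frac{\eta(1-\eta)}{e^\eta-1}\int_\eta^{(1-\eta)/\eta}\frac{r(u)}{u^2}\,du.$$

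Round $m$ runs the method of Lemma 5 for $m$ steps with each of $\theta_0,\dots,\theta_J$. It then takes $m\lceil I_\eta\eta^{-3}\rceil$ gradient steps of size one. The output is the end of the last completed round.

Suppose $\eta^{-2}\le v\le\sqrt K$, and put $u_j=(1-\eta)/(\theta_jv)$. Then $u_0\le\eta$ and $u_J\ge(1-\eta)/\eta$. By monotonicity,

$$\int_{u_{j-1}}^{u_j}\frac{r(u)}{u^2}\,du\le(e^\eta-1)\frac{r(u_j)}{u_j}.$$

Summing gives $\sum_j\theta_jr(u_j)\ge I_\eta/(\eta v)$. If instead $v<\eta^{-2}$, each gradient step contracts by $1-v^{-2}\le e^{-\eta^2/v}$.

In both cases, round $m$ contracts by $C'\exp(-mI_\eta/(\eta v))$, where $C'$ does not depend on $m$. The first $M$ rounds take order $M^2$ steps, so the factor $C'^M$ and the unfinished round are asymptotically negligible. The relevant infimum is therefore at most

$$\frac{\eta\,(J+1+\lceil I_\eta\eta^{-3}\rceil)}{I_\eta}=\frac{\log K}{2I_\eta}+O_\eta(1).$$

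Finally, $I_\eta\to I(r)$ as $\eta\to0$. ∎

**Remark 5.** When $\kappa$ is known and large, the optimal constants are $1/2$ on quadratics and $1$ in general [Nemirovski and Yudin, 1983; Drori and Taylor, 2022]. Theorem 4 shows that a gap between the two classes survives when $\kappa$ is unknown. It also shows that the ratio drops from $2$ to between $\sqrt2$ and $1.81$.

## 6 Numerical Examples

The numbers below are evaluations of the preceding formulas, not simulations. The table gives the area per gradient step for long runs at large condition numbers.

| Method or bound | Class | Area per step |
|---|---|---|
| Nesterov block, guarantee of Lemma 1 | $\mathcal F$ | $\pi/(4\sqrt2)\approx0.555$ |
| Triple momentum, guarantee of Lemma 5 | $\mathcal F$ | $\sqrt2\arccos(1/3)\approx1.741$ |
| Limit for deterministic methods, Theorem 3 | $\mathcal F$ | $\pi/\sqrt2\approx2.221$ |
| Chebyshev iteration, matching Theorem 1 | $\mathcal Q$ | $\pi\approx3.142$ |

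For all accuracies down to $10^{-16}$, Corollary 1 has $E\approx36.8$. Then $|B|\approx4.61$ for every $K\ge10^4$, including $K=\infty$. A single schedule thus covers every condition number at an overhead that does not grow with it. We have not optimized the factor $88$ in Theorem 2.

## 7 Conclusion

We characterized, up to an absolute constant, the complexity guarantees that a fixed first-order schedule can meet without knowing the strong convexity constant. The only obstruction is the area under the accuracy profile, and compositions of ridge-like momentum blocks meet every guarantee that it allows.

The leading constant is exact on quadratics. On general smooth strongly convex functions, our upper and lower constants differ by a factor below $1.28$, and we have not closed that gap. Theorem 3 is proved only for deterministic schedules, so it also remains open whether randomization can increase the area on nonquadratic functions.

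## Supplement

### A. Proof of Lemma 4

Step 1 is the duality of performance estimation [Drori and Teboulle, 2014; Taylor et al., 2017]. The matrices it produces are finite-horizon versions of the multipliers of Zames and Falb [1968]. Steps 2 and 3 use them to constrain an arbitrary method.

**Step 1: a certificate.** Number the queries $1,\dots,N$ and call the starting point $\xi$. Let

$$f=\tfrac\mu2\|x\|^2+(1-\mu)\phi,$$

where $\phi$ is convex and $1$-smooth with $\nabla\phi(0)=0$. Put $g_k=\nabla\phi(x_k)$. Solving the recursion expresses $x_k$ as a fixed linear combination of $\xi,g_1,\dots,g_{k-1}$, and the output $\hat x$ as one of $\xi,g_1,\dots,g_N$. We use these formulas for arbitrary vectors $\xi,g_k$, and set $y_k=x_k-g_k$.

Let $\mathcal M$ be the convex cone of square matrices with nonpositive off-diagonal entries and positive row and column sums. Suppose that

$$\sum_{i,j}M_{ij}\langle g_i,y_j\rangle\ge0\quad\text{for every }N\times N\text{ matrix }M\in\mathcal M.$$

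For a permutation matrix $S$ of size $N+1$, deleting the last row and column of $I-S$ gives an element of the closure of $\mathcal M$. Hence the pairs $(y_k,g_k)$, together with $(0,0)$, are cyclically monotone.

A cyclically monotone set lies in the subdifferential of a closed proper convex function [Rockafellar, 1970, Theorem 24.8]. The Moreau envelope $\phi$ of that function is convex and $1$-smooth, with $\nabla\phi(x_k)=g_k$ and $\nabla\phi(0)=0$. The vectors therefore form an actual run of the method on a function in $\mathcal F_K$, and so $\|\hat x\|\le\|\xi\|$.

Consider

$$L=\|\hat x\|^2-\|\xi\|^2+2\sum_{i,j}M_{ij}\langle g_i,y_j\rangle.$$

For every choice of vectors, $\inf_{M\in\mathcal M}L\le0$. Indeed, if the sum is negative for some $M$, we scale $M$ up. Otherwise $\|\hat x\|\le\|\xi\|$, and we scale $M$ to zero.

The function $L$ is affine in $M$ and in the Gram matrix of $(\xi,g_1,\dots,g_N)$. Gram matrices of trace one form a compact convex set. By the minimax theorem [Sion, 1958], for every $\delta>0$ there is $M\in\mathcal M$ such that all scalar data with $\xi=1$ satisfy

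$$\hat x^2+2g^{\mathsf T}My\le1+\delta(1+\|g\|^2).\tag{A1}$$

**Step 2: elimination.** Put $M_N=M$ and define successive Schur complements by

$$M_k=\begin{pmatrix}M_{k-1}+d_k\alpha_k\gamma_k^{\mathsf T}&-d_k\alpha_k\\-d_k\gamma_k^{\mathsf T}&d_k\end{pmatrix}.$$

Suppose $M_k\in\mathcal M$, and drop the subscripts on $d,\alpha,\gamma$. Then $d>0$, and $\alpha,\gamma$ are nonnegative vectors whose sums $|\alpha|,|\gamma|$ are below one. The matrix $M_{k-1}$ has:

- off-diagonal entries at most $-d\alpha_i\gamma_j$;
- row sums greater than $d\alpha_i(1-|\gamma|)$;
- column sums greater than $d\gamma_j(1-|\alpha|)$.

In particular, $M_{k-1}\in\mathcal M$.

Any $H\in\mathcal M$ with row sums $r_i$ and column sums $c_i$ satisfies

$$2y^{\mathsf T}Hy=\sum_{i\ne j}|H_{ij}|(y_i-y_j)^2+\sum_i(r_i+c_i)y_i^2.$$

Let $Y$ equal $y_i$ with probability $\alpha_i$, and zero with the remaining probability. Define an independent $Y'$ from $\gamma$ in the same way. The three bounds above give

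$$2y_{<k}^{\mathsf T}M_{k-1}y_{<k}\ge d\,\mathbb E(Y-Y')^2\ge d\big((\gamma-\alpha)^{\mathsf T}y_{<k}\big)^2.\tag{A2}$$

Direct multiplication also gives

$$g_{\le k}^{\mathsf T}M_ky_{\le k}=g_{<k}^{\mathsf T}M_{k-1}y_{<k}+d\,(g_k-\alpha^{\mathsf T}g_{<k})(y_k-\gamma^{\mathsf T}y_{<k}).\tag{A3}$$

**Step 3: growth on a concave quadratic.** Let $(x^\circ,g^\circ,y^\circ)$ be the scalar run with $\xi=1$ and $g_k^\circ=-a^2x_k^\circ$. Its output is $\hat x^\circ=P(\mu-(1-\mu)a^2)$. Moreover, $g^\circ=-by^\circ$ with $b=a^2/(1+a^2)$. Put

$$V_k=y_{\le k}^{\circ\mathsf T}M_ky^\circ_{\le k}\ge0,\qquad V_0=0.$$

For a fixed $k$, define

$$c=x_k^\circ-\alpha_k^{\mathsf T}g^\circ_{<k}-\gamma_k^{\mathsf T}y^\circ_{<k}.$$

Build a test sequence as follows. It agrees with the concave run before step $k$. At step $k$, take $g_k=\alpha_k^{\mathsf T}g^\circ_{<k}+c/2$. At each later step $j$, choose $g_j$ so that $y_j=\gamma_j^{\mathsf T}y_{<j}$. By (A3), this sequence has

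$$g^{\mathsf T}My=-bV_{k-1}+d_kc^2/4.$$

All $\alpha_j,\gamma_j$ are nonnegative with sum at most one. So these test sequences and the concave run satisfy $\|g\|^2\le C_0$ for a constant $C_0$ independent of $M$ and $\delta$. Set

$$E_k=1+\delta(1+C_0)+2bV_k,\qquad t=(\gamma_k-\alpha_k)^{\mathsf T}y^\circ_{<k}.$$

From (A1) and (A2), respectively,

$$d_kc^2\le2E_{k-1},\qquad d_kt^2\le E_{k-1}/b.$$

Let $e=y_k^\circ-\gamma_k^{\mathsf T}y^\circ_{<k}$. Since $x^\circ=y^\circ+g^\circ$, we have $c=e-b(e+t)$. Therefore

$$\sqrt{d_k}\,|e|\le\sigma\sqrt{E_{k-1}},\qquad\sigma=\frac{\sqrt2+\sqrt b}{1-b}.$$

Applying (A3) with both vectors equal to $y^\circ$ gives

$$E_k=E_{k-1}+2b\,d_ke(e+t)\le E_{k-1}\big(1+2\sqrt b\,\sigma+2b\sigma^2\big)\le E_{k-1}e^{2\sqrt b\,\sigma}.$$

Finally, (A1) for the concave run gives $(\hat x^\circ)^2\le E_N$. Let $\delta\to0$ and use

$$\sqrt b\,\sigma=\sqrt2\,a\sqrt{1+a^2}+a^2\le\sqrt2\,a+2a^2.\qquad∎$$

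### B. Proof of Lemma 5

Write $\mu=v^{-2}$.

**Quadratics.** Let $T_m$ be the Chebyshev polynomial of degree $m$. Gradient steps whose sizes are the reciprocals of the roots realize

$$P(s)=T_m\Big(\frac{1+\theta^2-2s}{1-\theta^2}\Big)\Big/T_m\Big(\frac{1+\theta^2}{1-\theta^2}\Big).$$

Put $b_s=\sqrt{(\theta^2-s)_+/(1-\theta^2)}$. For $s\in[0,1]$,

$$|P(s)|\le2\exp\big(-2m(\operatorname{arsinh}b_0-\operatorname{arsinh}b_s)\big).$$

The difference in the exponent is at least

$$\frac{b_0-b_s}{\sqrt{1+b_0^2}}=\theta-\sqrt{(\theta^2-s)_+}.$$

Hence $|P(s)|\le2\exp(-m\theta r_q(\sqrt s/\theta))$. Monotonicity of $r_q$ gives the claim for $s\in[\mu,1]$.

**General functions.** Put $\rho=1-\theta$ and $\beta=\rho^2/(1+\theta)$. We use the triple momentum recursion [Van Scoy et al., 2018] in the form

$$Y_k=x_k-\nabla f(x_k),\qquad x_{k+1}=Y_k+\beta(Y_k-Y_{k-1})-\rho\nabla f(x_k),\qquad Y_{-1}=x_0.$$

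The Lyapunov argument follows the type used by Cyrus et al. [2018], applied here with a mistuned parameter. It suffices to treat $\mu\le\theta^2$. For larger $\mu$, we have $f\in\mathcal F_{\theta^{-2}}$, and the case $\mu=\theta^2$ below gives the rate $\rho\le e^{-\theta}$, which suffices since $r_c\le1$.

Define

$$\chi_\mu(z)=(1-\mu)(z-1)(z-\beta)+\mu z(z+\rho).$$

At $\mu=\theta^2$ this equals $(z-\rho)(z-\rho^2)$. It increases with $\mu$ for $z\in(\beta,1)$, and it is positive at $z=\beta$ and $z=1$. Its roots therefore satisfy

$$\beta<z_2\le\rho^2<\rho\le z_1<1.$$

Take $x^*=0$ and $f(0)=0$. The function $\phi=(f-\mu\|x\|^2/2)/(1-\mu)$ is convex and $1$-smooth. Put

$$u_k=\nabla\phi(x_k),\qquad y_k=x_k-u_k,\qquad y_{-1}=x_0/(1-\mu).$$

Then $Y_k=(1-\mu)y_k$ and $\nabla f(x_k)=u_k+\mu y_k$. The recursion becomes

$$x_{k+1}=(z_1+z_2)y_k-z_1z_2y_{k-1}-\rho u_k.$$

Thus $\xi_k=x_k-z_2y_{k-1}$ obeys $\xi_{k+1}=z_1\xi_k-(z_1+\rho)u_k$. Since $\rho\le z_1$,

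$$\|\xi_{k+1}\|^2\le z_1^2\|\xi_k\|^2-2z_1(z_1+\rho)\langle u_k,y_k-z_2y_{k-1}\rangle.$$

Let $\psi_k=\phi(x_k)-\|u_k\|^2/2\ge0$. The standard inequality

$$\phi(x')\ge\phi(x)+\langle\nabla\phi(x),x'-x\rangle+\tfrac12\|\nabla\phi(x')-\nabla\phi(x)\|^2$$

gives, for $k\ge1$,

$$\langle u_k,y_k-y_{k-1}\rangle\ge\psi_k-\psi_{k-1},\qquad\langle u_k,y_k\rangle\ge\psi_k.$$

Hence $\langle u_k,y_k-z_2y_{k-1}\rangle\ge\psi_k-z_2\psi_{k-1}$. As $z_2\le z_1^2$, the quantity

$$\|\xi_{k+1}\|^2+2z_1(z_1+\rho)\psi_k$$

contracts by $z_1^2$ at each step. Its initial value is $O(\|x_0\|^2)$.

The map $x\mapsto x-\nabla\phi(x)$ is nonexpansive and fixes zero, so $\|x_k\|\le\|\xi_k\|+z_2\|x_{k-1}\|$ for $k\ge1$. Since $z_2<z_1$, it follows that

$$\|x_m\|\le C(\theta,v)\,z_1^m\|x_0\|.$$

Finally, write $z_1=1-\theta r$ with $0<r\le1$. From $\chi_\mu(z_1)=0$ and $1-\beta\le3\theta$, we get

$$\theta^2r(3-r)\ge\mu z_1(z_1+\rho)\ge2\mu\rho^2.$$

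Hence $r\ge r_c(\rho\sqrt\mu/\theta)$, and $z_1\le e^{-\theta r}$ completes the proof. ∎
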